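# Carving given exact sums: a conditional central limit theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data carving reuses a pilot sample by conditioning on the outcome of selection and on the exact values of certain sample sums. A joint central limit theorem (CLT) does not control such conditional laws. We prove that a conditional CLT given an exact sum holds for every distribution, assuming only that the statistic of interest has finite variance. Its centering is a projection onto the functions whose sample sums the given sum determines exactly. This yields a necessary and sufficient condition for the asymptotic validity of the Gaussian carved pivot, under both local and rare selection. For a broad class of smooth laws we also prove a relative-error bound for all events that is free of the ambient dimension. Carving is then valid after any selection rule based on the pilot means, in any dimension, for selection probabilities down to $\exp(-o(n^{1/3}))$. This range is sharp.

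## 1. Introduction

A study that screens many effects in a pilot sample must decide what to do with that sample at the time of inference. Data splitting discards it. Data carving (Fithian et al., 2014) keeps it and conditions on the outcome of the screen. In Gaussian models this gives exact pivots, in the manner of Lee et al. (2016). To remove nuisance parameters and simplify computation, these pivots also condition on the exact values of some sample sums.

Outside Gaussian models, their justification is asymptotic. Tian and Taylor (2018) and Markovic and Taylor (2016) prove selective CLTs for randomized selection. Tian and Taylor (2017) let the dimension grow for affine rules. Tibshirani et al. (2018) obtain uniform results in fixed dimension and exhibit a failure in growing dimension. Perry et al. (2026) add noise to the score of an M-estimator and obtain conditional coverage in fixed dimension, with selection probabilities bounded below. Our starting point is Panigrahi (2019), who asks when the CLT transfers to the carved law, with no added noise and a possibly vanishing selection probability.

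Conditioning on an exact value is not continuous under weak convergence, so that question contains a classical one. Known limit theorems given a sum rely on a density, a lattice structure or integrability of characteristic functions; see Steck (1957), Zabell (1980), Holst (1981), Janson (2001) and Dey and Terlov (2023). A model-free family supplies none of these. We describe the problem through the screening example of Panigrahi (2019).

### 1.1. Carving after a screen

We observe $\beta_n+\xi_i\in\mathbb R^d$ for $i\le n=n_1+n_2$. The $\xi_i$ are i.i.d. with mean zero and known invertible covariance $\Sigma$. Put $\gamma=n_1/n$ and

$$
U=\frac1{\sqrt{n_1}}\sum_{i\le n_1}\xi_i,\qquad V=\frac1{\sqrt{n_2}}\sum_{i>n_1}\xi_i,\qquad Z=\sqrt\gamma\,U+\sqrt{1-\gamma}\,V .
$$

The screen keeps the coordinates whose pilot statistics exceed thresholds $\lambda$:

$$
\widehat E=\{j:U^{(j)}>c^{(j)}\},\qquad c=\lambda-\sqrt{n_1}\beta_n .
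$$

### 1.2. A carved pivot

Fix a nonempty set $E$ and $j\in E$. Let

$$
R=U^{(-E)},\qquad N^{(j)}=Z-\Sigma e_jZ^{(j)}/\Sigma_{jj}.
$$

Up to deterministic shifts, these are the unselected pilot statistics and the nuisance statistic. Write $\mathbb P_\Phi$ for probability under Gaussian errors. The carved pivot is

$$
\mathcal P_j=\mathbb P_\Phi\big[Z^{(j)}\ge z\ \big|\ U^{(E)}>c^{(E)},\ R=r,\ N^{(j)}=\nu\big],\tag{1.1}
$$

evaluated at the realized values $(z,r,\nu)$ of $(Z^{(j)},R,N^{(j)})$. It depends only on the data and $\beta_n^{(j)}$. Under $\mathbb P_\Phi$ it is uniform given $\widehat E=E$ and $R$.

### 1.3. Validity under the carved law

The carved law conditions on both $\widehat E=E$ and $R$. We measure the error of the pivot under this law by

$$
\mathcal D_n(j)=\mathbb E\Big[\sup_{0\le t\le1}\big|\mathbb P[\mathcal P_j\le t\mid \widehat E=E,R]-t\big|\ \Big|\ \widehat E=E\Big].
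$$

**Question 1.** For which error laws does $\mathcal D_n(j)\to0$?

**Question 2.** Can validity hold for arbitrary selection rules when $d\gg n$, so that the law of $U$ is far from Gaussian in total variation?

### 1.4. Contributions

Section 2 proves a conditional CLT given an exact sum, with no assumption on the law of the summands (Theorem 2). It rests on a criterion for triangular arrays: if the conditional mean is negligible, the whole conditional law is asymptotically Gaussian (Theorem 1). Section 3 gives a dimension-free relative-error bound for smooth laws (Theorem 3). To our knowledge these three results are new.

Section 4 answers Question 1 by a necessary and sufficient condition (Theorem 4). The condition can fail for bounded errors, so the moment assumptions in Theorem 11 of Panigrahi (2019) are not sufficient. The same section answers Question 2 affirmatively for smooth laws (Theorem 5). All proofs are in the Appendix.

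## 2. Weak convergence given an exact sum

In this section the i.i.d. variables $\xi_i$ take values in any measurable space. Let $Y_i=y(\xi_i)$ take values in a commutative semigroup with measurable addition, such as $\mathbb R^d$ or a separable Banach space. Set

$$
S_m=Y_1+\dots+Y_m,\qquad F_n(f)=n^{-1/2}\sum_{i\le n}f(\xi_i).
$$

We say that $F_n$ converges to $\mathcal N(0,\Gamma)$ *given* $S_n$ if, for $G\sim\mathcal N(0,\Gamma)$ and every bounded continuous $\psi$,

$$
\mathbb E\big|\mathbb E[\psi(F_n)\mid S_n]-\mathbb E\psi(G)\big|\to0 .
$$

### 2.1. A first-moment criterion

In the first theorem, the law $P_n$ of $\xi_1$, the map $y$ and the semigroup may all change with $n$.

**Theorem 1.** Let $f_n(\xi_1)\in\mathbb R^k$ be centered, with $|f_n(\xi_1)|^2$ uniformly integrable and covariance tending to $\Gamma$. Define

$$
r_n(m)=\sqrt n\ \mathbb E\big|\mathbb E[f_n(\xi_1)\mid S_m]\big| .
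$$

If $r_n(m_n)\to0$ for some $m_n$ with $(n-m_n)/\sqrt n\to\infty$, then $F_n(f_n)$ converges to $\mathcal N(0,\Gamma)$ given $S_n$. Conversely, this convergence implies $r_n(n)\to0$.

### 2.2. A transfer of the CLT for every law

Now fix the law $P$ and the map $y$. Call a centered $h\in L^2(P)$ *additive* if, for every $m$, the sum $h(\xi_1)+\dots+h(\xi_m)$ is almost surely a measurable function of $S_m$. The additive functions form a closed subspace $\mathcal H$, and each is a function of $Y$. Let $\Pi$ be the orthogonal projection onto $\mathcal H$, applied coordinatewise to vectors.

**Theorem 2.** For every $P$, every $y$ and every centered, square-integrable $f$ with values in $\mathbb R^k$:

(a) $\mathbb E[F_n(f)\mid S_n]-F_n(\Pi f)\to0$ in $L^2$;

(b) $F_n(f)-F_n(\Pi f)$ converges to $\mathcal N\big(0,\operatorname{Cov}(f-\Pi f)\big)$ given $S_n$.

Thus every normalized sum splits into a part that $S_n$ reveals exactly and a part that is asymptotically independent of $S_n$. Nothing intermediate survives in the limit. In particular, $F_n(f-\Pi f)$ keeps its Gaussian limit after any selection event determined by $S_n$ whose probability is bounded below.

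**Remark 1.** The conditional expectation operator in (a) was studied by Dembo et al. (2001) and Johnson (2020). Johnson's eigenvalue bounds give (a) for real $Y$ under a spectral gap assumption. Our proof of (a) follows the pattern of the mean ergodic theorem, and the statement is analogous to the Boltzmann–Gibbs principle of Brox and Rost (1984).

### 2.3. The additive functions

For a square-integrable vector $Y$, the space $\mathcal H$ contains the centered linear functions of $Y$. The familiar linear centering is correct for all $f$ exactly when $\mathcal H$ contains nothing else.

**Proposition 1.** Let $Y$ be a square-integrable vector.

(a) If $Y$ is discrete, $\mathcal H$ consists of the centered $L^2$ functions $\Lambda(Y)+\text{const}$ with $\Lambda$ linear over the rationals.

(b) Suppose that, after an invertible affine map, $Y\in\mathbb Q^a\times\mathbb R^b$. Suppose also that the law of some $S_m$ is not singular with respect to the product of counting and Lebesgue measure. Then $\mathcal H$ contains only linear functions.

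(c) If $Y$ has the Cantor distribution, $\mathcal H$ contains only linear functions.

Part (b) covers lattice, continuous and zero-inflated data. In (c) the classical conclusion holds although no $S_m$ has a density or an atom. For a nonlinear example, take $Y=\log X$, where $X$ has full support on the positive integers. By (a), $\mathcal H$ consists of the square-integrable completely additive arithmetic functions of $X$, centered. This space is infinite-dimensional.

## 3. A dimension-free approximation

We return to errors in $\mathbb R^d$. In this section $C$ is a universal constant, and $d$ and the error law may depend on $n$.

### 3.1. Smooth error laws

**Condition (S).** The vector $\eta=\Sigma^{-1/2}\xi$ has a density $p\in W^{1,1}(\mathbb R^d)$, with score $s=-\nabla p/p$. It also has a Stein kernel, that is, a matrix function $\tau$ with $\mathbb E[\eta\varphi(\eta)]=\mathbb E[\tau(\eta)\nabla\varphi(\eta)]$ for $\varphi\in C_c^\infty$. For some $K\ge1$ and all unit vectors $v$,

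$$
\mathbb E\exp\big(|\langle v,s(\eta)\rangle|/K\big)\le2,\qquad \mathbb E\exp\big(|\tau(\eta)^Tv|/K\big)\le2 .
$$

**Proposition 2.**

(a) Any linear image of independent real variables, each satisfying (S) with constant $K_0$, satisfies (S) with $K=CK_0$, provided its covariance is invertible.

(b) A centered density $e^{-\mathcal V}$ with $H\preceq\nabla^2\mathcal V\preceq\kappa H$, for a fixed positive definite $H$, satisfies (S) with $K=C\kappa$.

Part (a) allows arbitrary covariance and, for example, Laplace, logistic or finite Gaussian mixture factors.

The next identity is the source of the dimension-free bounds. It builds on the projection argument of Johnson and Barron (2004) and on the score representation of Nourdin et al. (2014), with half of the sample playing the role of their added Gaussian noise.

**Lemma 1.** Assume (S), let $n\ge2$ and put $W=n^{-1/2}\sum_{i\le n}\eta_i$. For every $v\in\mathbb R^d$ there is a function $M_v$ of the sample such that, for all $\varphi\in C_c^\infty$ and $2\le q\le n$,

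$$
\mathbb E\big[\langle v,W\rangle\varphi(W)-\partial_v\varphi(W)\big]=\mathbb E[M_v\varphi(W)],\qquad \|M_v\|_q\le CK^2|v|\,q/\sqrt n .
$$

The same idea verifies the criterion of Theorem 1 under weaker assumptions.

**Corollary 1.** Let $Y\in\mathbb R^d$ have Poincaré constant $C_P$, and let its Fisher information matrix have operator norm $J$. Let $f_n$ be as in Theorem 1 and uncorrelated with $Y$. If $C_PJ=o(n)$, then $F_n(f_n)$ converges to $\mathcal N(0,\Gamma)$ given $S_n$, whatever the growth of $d$.

### 3.2. Relative error for all events

Let $W=(\Sigma^{-1/2}U,\Sigma^{-1/2}V)$ and $n_*=\min(n_1,n_2)$. Given a subspace $L$ of dimension $k$, replace the component of $W$ in $L$ by an independent standard Gaussian vector. Call the resulting law $\mathbb P_L$, and write $\mathbb P$ for the law of $W$.

**Theorem 3.** Under (S), for every $q\ge2$ and every Borel set $B$,

$$
\big|\mathbb P(B)^{1/q}-\mathbb P_L(B)^{1/q}\big|\le CK^2\sqrt{kq/n_*}.\tag{3.1}
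$$

The same holds for $W=\Sigma^{-1/2}U$ with $n_*=n_1$.

Choosing $q$ of order $\log(1/\mathbb P(B))$ turns (3.1) into a relative error bound. Fang and Koike (2023) optimize an exponent in a similar way for Wasserstein distances. Here the set $B$ needs no regularity, and the component orthogonal to $L$ is never approximated.

**Remark 2.** Moment conditions cannot replace (S). Let $\xi=(X,\sigma(X)G)$, with $(X,G)\sim\mathcal N(0,I_d)$ and $\sigma^2(x)=1+\tfrac12\tanh x$. This law is smooth and uniformly sub-Gaussian, with $\Sigma=I$. If $d/n_1\to\infty$, then

$$
2\sqrt{n_1}\Big(\frac{|U^{(-1)}|^2}{d-1}-1\Big)=\frac1{\sqrt{n_1}}\sum_{i\le n_1}\tanh X_i+o_P(1).
$$

So $U^{(1)}$ is not asymptotically independent of $U^{(-1)}$.

## 4. Limit theorems for carving

### 4.1. A necessary and sufficient condition

Fix the error law on $\mathbb R^d$, and let $\gamma$ converge to a limit in $(0,1)$. With $\ell_n=-\log\mathbb P_\Phi[\widehat E=E]$, consider two classes of parameter sequences.

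**(LA)** Local alternatives: $\ell_n=O(1)$.

**(RA)** Local or rare alternatives: $\ell_n=o(n^{1/3})$.

The second class corresponds to the range $a_n=o(n^{1/6})$ of Panigrahi (2019).

**Lemma 2.** The pivot (1.1) is a Lipschitz function of $(U,V)$, uniformly in $c$ and in $\gamma$ over compact subsets of $(0,1)$.

**Theorem 4.** Let $\Pi$ be the projection associated with $Y=\xi^{(-E)}$. The following are equivalent.

(i) For every $j\in E$, $\Pi\xi^{(j)}$ is a linear function of $Y$.

(ii) For every $j\in E$, $\mathcal D_n(j)\to0$ along all sequences in (LA).

If $\mathbb E e^{t|\xi|}<\infty$ for some $t>0$, they are also equivalent to:

(iii) For every $j\in E$, $\mathcal D_n(j)\to0$ along all sequences in (RA).

Condition (i) holds for independent coordinates. It also holds whenever the unselected coordinates satisfy Proposition 1(b), with no further restriction on the selected ones.

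**Example 4.1.** *Failure for bounded errors.* Let $\xi$ be uniform on the vertices of a centered equilateral triangle with $\Sigma=I_2$. Rotate the triangle so that the gaps between its three ordinates have irrational ratio, and take $E=\{1\}$. Then $R$ determines the pilot count at each vertex. Hence $\Pi\xi^{(1)}=\xi^{(1)}$, and (ii) fails.

For triangular arrays, assuming a density does not help. Add Gaussian noise so small that the counts can still be recovered from $R$ with probability tending to one. The proof of necessity then applies unchanged. This failure concerns the law given $R$, not the coarser law given only $\widehat E=E$.

### 4.2. Arbitrary rules in arbitrary dimension

Let $A$ be any event of positive probability determined by $(U,V)$, such as an outcome of any rule applied to the pilot means. Let $\mathcal T$ be a linear function of $(U,V)$ that does not determine $Z^{(j)}$, and let $k$ be the dimension of its kernel. Define $\mathcal P$ as in (1.1), conditioning on $A$ and $\mathcal T$.

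**Theorem 5.** Under (S), with $\ell=2+\log(1/\mathbb P[A])$ and a universal constant $C$,

$$
\mathbb E\Big[d_{TV}\big(\mathcal L(\mathcal P\mid A,\mathcal T),\ \mathrm{Unif}(0,1)\big)\ \Big|\ A\Big]\le CK^2\sqrt{k\ell^3/n_*}.
$$

For the pivot (1.1), $\mathcal T=(R,N^{(j)})$ and $k=|E|+1$. The right side then bounds $\mathcal D_n(j)$, however many coordinates were screened out.

**Example 4.2.** *Largest effects and step-up screens.* Let $\widehat E$ be any function of the pilot means. For each $j$, take $A=\{j\in\widehat E\}$ and

$$
\mathcal T=\big(U-\Sigma e_jU^{(j)}/\Sigma_{jj},\ V-\Sigma e_jV^{(j)}/\Sigma_{jj}\big),
$$

so that $k=2$. Invert the pivot at level $\alpha$ to obtain a confidence set $I_j$. Coordinates selected with probability below $1/(dn)$ contribute at most $1/n$ to the expected number of errors. Applying Theorem 5 to the others gives

$$
\mathbb E\,\#\{j\in\widehat E:\beta_n^{(j)}\notin I_j\}\le\Big(\alpha+CK^2\sqrt{\log^3(dn)/n_*}\Big)\,\mathbb E|\widehat E|+\frac1n .
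$$

**Example 4.3.** *Sharpness of the range.* Let $d=1$, $\beta_n=0$ and $n_1=n_2$. Let $\xi$ be a standardized finite Gaussian mixture with third moment $\kappa_3\ne0$. Take $\mathcal T=0$ and $A=\{|U|>n_1^{1/6}\}$, so that $\ell\asymp n^{1/3}$. By Cramér's theorem, the ratio of the upper to the lower tail probability tends to $e^{\kappa_3/3}$. By symmetry, $\mathcal P\le1/2$ exactly when $Z\ge0$. Given $A$, the signs of $Z$ and $U$ agree with probability tending to one. Therefore

$$
\mathbb P[\mathcal P\le1/2\mid A]\to(1+e^{-\kappa_3/3})^{-1}\ne1/2 .
$$

## 5. Concluding perspectives

For a fixed law, the only obstruction to Gaussian carving is that an exact sum may determine the sum of a nonlinear function. For laws satisfying (S), the error is controlled by the rarity of selection and the number of directions left unconditioned, whatever the number of statistics held fixed.

Three limitations remain. Like Panigrahi (2019), we take the covariance as known. Our dimension-free relative-error bound does not cover discrete data. Finally, regularized regression with a random design conditions on nonlinear functions of sums, which our carving theorems do not treat.

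## Appendix

### A. Proofs in Section 2

**Proof of Theorem 1.** Since $S_{m+1}=S_m+Y_{m+1}$ and $Y_{m+1}$ is independent of $(\xi_1,S_m)$, the quantity $r_n(m)$ is nonincreasing in $m$. We may therefore assume $m_n\ge n/2$. By exchangeability, every centered $u$ satisfies

$$
\sqrt m\,\mathbb E[u(\xi_1)\mid S_m]=\mathbb E[F_m(u)\mid S_m],\qquad \big\|\mathbb E[F_m(u)\mid S_m]\big\|_2\le\|u\|_2.\tag{A.1}
$$

Choose $b_n\to\infty$ with $b_n\sqrt n=o(n-m_n)$. Fix $\theta\in\mathbb R^k$, and let $g$ be the centered version of $\langle\theta,f_n\rangle1\{|f_n|\le b_n\}$. Uniform integrability gives $\|g-\langle\theta,f_n\rangle\|_2\to0$. By (A.1) and the hypothesis,

$$
\tilde r_n:=\sqrt n\,\mathbb E\big|\mathbb E[g(\xi_1)\mid S_{m_n}]\big|\to0 .
$$

Let $w_n\in[0,1]$ be any function of $S_n$. For $t\in[0,1]$, put

$$
L_n(t)=\prod_{i\le n}\big(1+tg(\xi_i)/\sqrt n\big),\qquad a(t)=\mathbb E[w_nL_n(t)].
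$$

For large $n$, $P_{n,t}=(1+tg/\sqrt n)P_n$ is a probability measure. It dominates $(1-\epsilon_n)P_n$, where $\epsilon_n=2|\theta|b_n/\sqrt n$. It is thus a mixture of $P_n$ and a contaminating law of weight $\epsilon_n$.

By symmetry, $a'(t)=\sqrt n\,\mathbb E[g(\xi_1)w_n]$, where now $\xi_1\sim P_n$ and $\xi_2,\dots,\xi_n\sim P_{n,t}$. Condition on the positions and values of the contaminated observations. Then $w_n$ is a function of the sum of the remaining $Y_i$, which come from $P_n$ and include $Y_1$. If at least $m_n$ remain, monotonicity bounds their contribution to $|a'(t)|$ by $\tilde r_n$. By Chebyshev's inequality, fewer remain with probability at most

$$
4n\epsilon_n/(n-m_n)^2=o(n^{-1/2}),
$$

and this event is independent of $\xi_1$. Hence $\sup_t|a'(t)|\to0$, so

$$
\mathbb E[w_nL_n(1)]-\mathbb Ew_n\to0.\tag{A.2}
$$

We have $\mathbb EL_n(1)^2\le e^{\mathbb Eg^2}$. Since $\sup|g|=o(\sqrt n)$, the weak law for uniformly integrable arrays gives

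$$
\log L_n(1)=\langle\theta,F_n(f_n)\rangle-\theta^T\Gamma\theta/2+o_P(1).
$$

Let $(w,G)$ be a subsequential weak limit of $(w_n,F_n(f_n))$. By Lindeberg's theorem, $G\sim\mathcal N(0,\Gamma)$. By (A.2) and the $L^2$ bound,

$$
\mathbb E[we^{\langle\theta,G\rangle}]=\mathbb Ew\ \mathbb Ee^{\langle\theta,G\rangle}\quad\text{for all }\theta .
$$

Uniqueness of Laplace transforms gives $\mathbb E[w\mid G]=\mathbb Ew$. Consequently $\mathbb E[w_n\{\psi(F_n(f_n))-\mathbb E\psi(G)\}]\to0$ for bounded continuous $\psi$. Taking $w_n$ to be the indicator of $\{\mathbb E[\psi(F_n(f_n))\mid S_n]>\mathbb E\psi(G)\}$, and then of its complement, proves the first claim.

For the converse, $r_n(n)=\mathbb E|\mathbb E[F_n(f_n)\mid S_n]|$. Clip each coordinate to $[-b,b]$. The conditional mean of the clipped vector tends to zero in $L^1$, and clipping costs $O(1/b)$ in $L^1$ uniformly in $n$. ∎

**Proof of Theorem 2.** Consider all $m\ge1$ and all symmetric $\chi\in L^2(P^m)$ with $\mathbb E[\chi\mid S_m]=0$. Put $\chi_1(x)=\mathbb E\chi(x,\xi_2,\dots,\xi_m)$, and let $\mathcal C$ be the linear span of these $\chi_1$. For centered $h$,

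$$
m\langle\chi_1,h\rangle=\mathbb E\Big[\chi\sum_{i\le m}h(\xi_i)\Big].\tag{A.3}
$$

This vanishes if $h\in\mathcal H$. Conversely, let $h\perp\mathcal C$ and take

$$
\chi=\sum_{i\le m}h(\xi_i)-\mathbb E\Big[\sum_{i\le m}h(\xi_i)\ \Big|\ S_m\Big].
$$

Then (A.3) gives $\mathbb E\chi^2=0$ for every $m$, so $h\in\mathcal H$. Thus $\mathcal C$ is dense in $\mathcal H^\perp$, the complement being taken among centered functions.

For $\chi$ as above, let $\bar\chi_n$ be the U-statistic with kernel $\chi$ based on $n$ observations. The sum $S_n$ is a function of the sum over any $m$ indices and of the observations outside them. Each term of $\bar\chi_n$ therefore has conditional mean zero given $S_n$. Hoeffding's decomposition gives

$$
\bar\chi_n=\frac mn\sum_{i\le n}\chi_1(\xi_i)+O_{L^2}(1/n).
$$

It follows that $\|\mathbb E[F_n(\chi_1)\mid S_n]\|_2=O(n^{-1/2})$. By density and (A.1), $\mathbb E[F_n(u)\mid S_n]\to0$ in $L^2$ for every $u\in\mathcal H^\perp$.

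Take $u=f-\Pi f$. Since $F_n(\Pi f)$ is a function of $S_n$, part (a) follows. Part (b) follows from (A.1) and Theorem 1 with $m_n=\lceil n/2\rceil$. ∎

**Proof of Proposition 1.** For $h\in\mathcal H$, write $\sum_{i\le m}h(Y_i)=g_m(S_m)$.

(a) Take a finite rational relation $\sum c_l(y_l,1)=0$ among atoms. Clearing denominators and moving negative terms across gives two samples with equal size and equal sum. Hence $\sum c_lh(y_l)=0$. So $(y,1)\mapsto h(y)$ extends to a rational-linear map. The converse is immediate.

(b) Write $Y=(Y',Y'')$. If $b=0$, use (a). Otherwise, recall that the self-convolution of the indicator of a set of finite positive Lebesgue measure is continuous and not identically zero. After doubling $m$, the law of $S_m$ therefore dominates a multiple of Lebesgue measure on a set $O=\{y'\}\times(\text{open ball})$.

On $O\times O$ we have $g_m(x)+g_m(z)=g_{2m}(x+z)$ almost everywhere, and $g_m\in L^2(O)$. Applying $\nabla_x-\nabla_z$ in the sense of distributions shows that $g_m$ is affine on $O$. Subtracting a centered linear function of $Y''$ from $h$, we may assume $g_m=c_0$ on $O$.

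Fix $l$. For almost every value $x$ of $S_l$ and every $r\ge1$, Fubini's theorem now gives

$$
g_{l+rm}=g_l(x)+rc_0\quad\text{Lebesgue-a.e. on }x+rO .
$$

If two such values $x$ have the same rational part, their sets $x+rO$ overlap for large $r$. Thus $g_l(x)$ depends only on the rational part of $x$, and $h$ is additive for $Y'$. Apply (a), noting that a rational-linear map on $\mathbb Q^a$ is linear.

(c) Write $Y=\sum_l2\epsilon_l3^{-l}$ with independent fair digits $\epsilon_l\in\{0,1\}$. Exchanging the $l$th digits of $Y_1$ and $Y_2$ preserves their joint law and $S_2$. So the increment of $h$ in digit $l$ agrees almost surely at two independent points, and is a constant $c_l$. The Walsh expansion gives $h=\sum c_l(\epsilon_l-\tfrac12)$.

In three observations, replace the digit pairs $(1,0),(0,0),(0,0)$ at positions $(l,l+1)$ by $(0,1),(0,1),(0,1)$. This preserves $S_3$, so $c_l=3c_{l+1}$. Hence $h$ is linear. ∎

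### B. Proofs in Section 3

We use Bernstein's inequality in Hilbert space (Pinelis, 1994). If $X_i$ are i.i.d. and centered with $\mathbb Ee^{|X_1|/K}\le2$, then

$$
\Big\|\,\Big|\sum_{i\le m}X_i\Big|\,\Big\|_q\le CK(\sqrt{qm}+q),\qquad q\ge2.\tag{B.1}
$$

**Proof of Proposition 2.** (a) Let $X$ be the vector of standardized factors. Its score has independent, centered, subexponential coordinates, so the scalar Bernstein inequality gives the first bound in (S). Its Stein kernel is diagonal. For unit $v$ and $q\ge2$,

$$
\||\tau^Tv|\|_q\le\max_l\|\tau_l\|_q\le CK_0q,
$$

which gives the second bound. A whitened linear image has the form $\eta=OX$ with $OO^T=I$. It has score $\mathbb E[Os(X)\mid\eta]$ and Stein kernel $\mathbb E[O\tau(X)O^T\mid\eta]$. Jensen's inequality preserves both bounds.

(b) After whitening, the Brascamp–Lieb and Cramér–Rao inequalities give $H\preceq I\preceq\kappa H$. Hence $\kappa^{-1}I\preceq\nabla^2\mathcal V\preceq\kappa I$. By Fathi (2019), the lower bound implies the existence of a Stein kernel with operator norm at most $\kappa$. The upper bound gives $\mathcal V(x-v)\le\mathcal V(x)-\langle v,s(x)\rangle+\kappa|v|^2/2$. Exponentiating and integrating yields $\mathbb Ee^{\langle v,s\rangle}\le e^{\kappa|v|^2/2}$. ∎

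**Proof of Lemma 1.** Put $a_v=\tau^Tv-v$. Approximating constant and linear functions by test functions gives $\mathbb Es=0$ and $\mathbb Ea_v=0$. For $i\ne l$, use exchangeability, the Stein kernel of $\eta_i$, and then the score of $\eta_l$:

$$
\mathbb E\big[\langle v,W\rangle\varphi(W)-\partial_v\varphi(W)\big]
=\mathbb E\langle a_v(\eta_i),\nabla\varphi(W)\rangle
=\sqrt n\,\mathbb E\big[\langle a_v(\eta_i),s(\eta_l)\rangle\varphi(W)\big].
$$

With $m=\lfloor n/2\rfloor$, averaging over $i\le m<l\le2m$ gives the identity with

$$
M_v=\frac{\sqrt n}{m^2}\Big\langle\sum_{i\le m}a_v(\eta_i),\ \sum_{m<l\le2m}s(\eta_l)\Big\rangle .
$$

Condition on the first sum and apply the scalar case of (B.1) to the inner product. Then apply (B.1) to the first sum. For $q\le n$,

$$
\|M_v\|_q\le CK^2|v|\,\frac{\sqrt n}{m^2}(\sqrt{qm}+q)^2\le CK^2|v|\,q/\sqrt n .\qquad∎
$$

**Proof of Corollary 1.** Let $f$ be a coordinate of $f_n$. For smooth $\varphi$ with bounded gradient,

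$$
|\mathbb E[f\varphi(Y)]|\le\sqrt{C_P}\,\|f\|_2\,\||\nabla\varphi(Y)|\|_2 .
$$

As in Courtade et al. (2019), the Riesz theorem gives a vector field $a$ with $\mathbb E[f\varphi(Y)]=\mathbb E\langle a(Y),\nabla\varphi(Y)\rangle$ and $\mathbb E|a|^2\le C_P\|f\|_2^2$. Linear $\varphi$ shows that $\mathbb Ea=0$.

Let $s$ be the score of $Y$. The argument of Lemma 1 gives

$$
\mathbb E[f(\xi_1)\mid S_{2m}]=m^{-2}\,\mathbb E\Big[\Big\langle\sum_{i\le m}a(Y_i),\sum_{m<l\le2m}s(Y_l)\Big\rangle\ \Big|\ S_{2m}\Big].
$$

Its $L^2$ norm is at most $\sqrt{C_PJ}\,\|f\|_2/m$. Apply Theorem 1 with $m_n=2\lfloor n/4\rfloor$. ∎

**Proof of Theorem 3.** The bound is trivial for $q>n_*$, so assume $q\le n_*$. Write $W=(W_1,W_2)\in L\times L^\perp$. Apply Lemma 1 within each of the two independent samples, along an orthonormal basis of $L$. This gives a random vector $M\in L$ with

$$
\mathbb E[W_1\varphi(W)-\nabla_1\varphi(W)]=\mathbb E[M\varphi(W)],\qquad \||M|\|_q\le CK^2q\sqrt{k/n_*}.\tag{B.2}
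$$

The density $p_W$ of $W$ belongs to $W^{1,1}$. With $\mu(w)=\mathbb E[M\mid W=w]$, identity (B.2) says that $\nabla_1p_W+w_1p_W=\mu\,p_W$.

Let $g=d\mathbb P/d\mathbb P_L$. For almost every value $w_2$ of $W_2$, the function $g(\cdot,w_2)$ is a probability density relative to the standard Gaussian measure $\Phi_L$ on $L$. It lies in $W^{1,1}_{\rm loc}$ and satisfies $\nabla_1g=\mu g$. For $\epsilon>0$, therefore,

$$
|\nabla_1(g+\epsilon)^{1/q}|\le q^{-1}g^{1/q}|\mu| .
$$

Pisier's (1986) inequality states that, in any dimension,

$$
\Big\|u-\int u\,d\Phi_L\Big\|_{L^q(\Phi_L)}\le C\sqrt q\,\||\nabla u|\|_{L^q(\Phi_L)} .
$$

Apply it to $(g+\epsilon)^{1/q}$ and let $\epsilon\to0$. For $u=g(\cdot,w_2)^{1/q}$ and $\bar u=\int u\,d\Phi_L$, we obtain

$$
\|u-\bar u\|_{L^q(\Phi_L)}\le Cq^{-1/2}\,\mathbb E[|M|^q\mid W_2=w_2]^{1/q}.
$$

Since $\|u\|_{L^q(\Phi_L)}=1$, the same bound holds for $|\bar u-1|$. Taking $q$th powers and integrating over $w_2$,

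$$
\|g^{1/q}-1\|_{L^q(\mathbb P_L)}\le Cq^{-1/2}\||M|\|_q\le CK^2\sqrt{kq/n_*}.
$$

Finally, $\mathbb P(B)^{1/q}$ and $\mathbb P_L(B)^{1/q}$ are the $L^q(\mathbb P_L)$ norms of $g^{1/q}1_B$ and $1_B$. The triangle inequality gives (3.1). The proof for one sample is identical. ∎

### C. Proofs in Section 4

In the next two proofs, constants may depend on the fixed error law and on the limit of $\gamma$. We use two known facts.

**(F1)** Conditioning a Gaussian vector on a convex set does not increase its covariance matrix (Brascamp and Lieb, 1976).

**(F2)** Consider independent centered vectors in a fixed dimension that are either uniformly bounded, or i.i.d. from a fixed law with an exponential moment. For each $x>0$, their sum can be coupled with a centered Gaussian vector of the same covariance so that the two differ by more than $x$ with probability at most $Ce^{-x/C}$. Here $C$ depends only on the dimension and on the bound or the law. This is Theorem 1.1 of Zaitsev (1987) combined with Strassen's theorem. The coupling can be made conditionally on a $\sigma$-field (Monrad and Philipp, 1991).

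**Proof of Lemma 2.** Under $\mathbb P_\Phi$, given $(R,N^{(j)})$, the vector $T=(U^{(E)},Z^{(j)})$ is Gaussian. Its covariance $\Lambda$ is invertible, and its mean is linear in $(R,N^{(j)})$. After restriction to $\{U^{(E)}>c^{(E)}\}$, the gradient of the probability of a fixed event $B$ with respect to this mean is $\Lambda^{-1}\operatorname{Cov}(T,1_B)$. By (F1), this is bounded uniformly in $c$.

Given also $U^{(E)}$, the variable $Z^{(j)}$ is an unrestricted Gaussian with fixed positive variance. Its density is therefore bounded, which makes (1.1) Lipschitz in $z$ as well. ∎

**Proof of Theorem 4.** Clearly (iii) implies (ii).

*Sufficiency of (i).* Let $X$ be the whitened residual of the linear regression of $\xi^{(E)}$ on $Y$. By (i), $\Pi X=0$. Put $F=n_1^{-1/2}\sum_{i\le n_1}X_i$, so that $U$ is an invertible linear function of $(F,R)$. Let $A=\{\widehat E=E\}$.

It suffices to show that

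$$
\sup_{|w|\le1}\big|\mathbb E[w(R)\psi(\mathcal P_j)\mid A]\big|\to0\tag{C.1}
$$

for each Lipschitz $\psi$ with $|\psi|\le1$ and $\int_0^1\psi=0$. Indeed, finitely many such $\psi$ control the Kolmogorov distance to the uniform law to any prescribed accuracy.

*Step 1: blocks.* Fix $\epsilon\in(0,1/2)$. Divide the pilot into $b=\lfloor n_1/m\rfloor$ blocks of size $m$ and a remainder. Let $T_l$ be the sum of the $X_i$ in block $l$. Let $\mathcal G_l$ reveal the sum of the $Y_i$ in that block, whether any $|\xi_i|$ in it exceeds $t$, and the whole block if one does.

As $t\to\infty$, $\mathbb E[T_1\mid\mathcal G_1]\to\mathbb E[T_1\mid S_m]$ almost surely, and hence in $L^2$ by uniform integrability. By Theorem 2(a), we can fix $m$ and then $t$ so that

$$
\Delta:=m^{-1}\operatorname{Cov}\big(\mathbb E[T_1\mid\mathcal G_1]\big)\preceq\epsilon I .
$$

Let $\mathcal G$ be generated by the $\mathcal G_l$ and the remainder, so that $R$ is $\mathcal G$-measurable. Define

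$$
M=\frac1{\sqrt{bm}}\sum_l\mathbb E[T_l\mid\mathcal G_l],\qquad
G=\frac1{\sqrt{bm}}\sum_l\big(T_l-\mathbb E[T_l\mid\mathcal G_l]\big),\qquad
R_0=\frac1{\sqrt{bm}}\sum_{i\le bm}Y_i .
$$

The vectors $M$ and $R_0$ are uncorrelated. Given $\mathcal G$, the terms of $G$ are independent, centered and bounded.

*Step 2: coupling.* We construct independent centered Gaussian vectors $M^*,G^*,R^*,V^*$, with covariances $\Delta$, $I-\Delta$, $\operatorname{Cov}Y$ and $\Sigma$. The pair $(G^*,V^*)$ will be independent of $(\mathcal G,M^*,R^*)$. With $F^*=M^*+G^*$, they will satisfy

$$
\mathbb P\big[|F-F^*|+|R-R^*|+|V-V^*|>\delta_n\big]=o(e^{-\ell_n}),\qquad \delta_n(1+\sqrt{\ell_n})\to0.\tag{C.2}
$$

Consider first (RA) with an exponential moment. Put $x_n=\ell_n+\log n$. The bounds in this paragraph hold outside events of probability $O(e^{-2x_n})$, with constants that may depend on $m$ and $t$. By Hoeffding's inequality, $\widehat\Gamma=\operatorname{Cov}(G\mid\mathcal G)$ is within $C\sqrt{x_n/n}$ of $I-\Delta$. By (F2), applied given $\mathcal G$, the vector $G$ is within $Cx_n/\sqrt n$ of $\widehat\Gamma^{1/2}G_0$, where $G_0$ is standard Gaussian and independent of $\mathcal G$. Set $G^*=(I-\Delta)^{1/2}G_0$. Since $|G_0|\le C\sqrt{x_n}$ and $I-\Delta\succeq I/2$, we get $|G-G^*|\le Cx_n/\sqrt n$.

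Using separate auxiliary randomness, apply (F2) to $(M,R_0)$ and to $V$. These couplings, the remainder block and the change of normalization contribute errors of the same order. Hence (C.2) holds with $\delta_n=Cx_n/\sqrt n$.

Under (LA) with only two moments, use the ordinary CLT and Strassen's theorem for $(M,R_0)$ and $V$. This gives (C.2) for some $\delta_n\to0$.

*Step 3: passage to the Gaussian vectors.* Let $U^*$, $A^*$ and $\mathcal P_j^*$ be computed from $(F^*,R^*,V^*)$. Write $A=\{U\in O\}$, where $O$ is a translated orthant. Outside the exceptional event in (C.2),

$$
A\triangle A^*\subset\{U^*\in(O-z)\setminus(O+z)\},\qquad z=C\delta_n(\mathbf 1_E,-\mathbf 1_{-E}).
$$

By the Neyman–Pearson lemma, translating $O$ by $\pm z$ changes $\Phi^{-1}(\mathbb P[U^*\in O])$ by at most $|\Sigma^{-1/2}z|$. Since $\delta_n(1+\sqrt{\ell_n})\to0$, both translates have probability $e^{-\ell_n}(1+o(1))$. Thus $\mathbb P[A\triangle A^*]=o(e^{-\ell_n})$. By Lemma 2, uniformly in $|w|\le1$,

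$$
\mathbb E[w(R)\psi(\mathcal P_j)\mid A]=\mathbb E[w(R)\psi(\mathcal P_j^*)\mid A^*]+o(1).\tag{C.3}
$$

*Step 4: the Gaussian calculation.* By the independence in Step 2, we may replace $w(R)$ on the right of (C.3) by $\bar w(M^*,R^*)=\mathbb E[w(R)\mid M^*,R^*]$. We may then replace it by $\tilde w(F^*,R^*)$, where

$$
\tilde w(x,r)=\mathbb E[\bar w(M^*,r)\mid F^*=x].
$$

Given $F^*=x$, we have $M^*\sim\mathcal N(\Delta x,\Delta-\Delta^2)$. Pinsker's inequality and $\Delta(I-\Delta)^{-1}\preceq2\epsilon I$ show that $\tilde w$ is $\sqrt{2\epsilon}$-Lipschitz in $x$.

Let $\bar x(R^*)=\mathbb E[F^*\mid R^*,A^*]$. By (F1), $\mathbb E[|F^*-\bar x(R^*)|^2\mid A^*]\le|E|$. Since $\mathcal P_j^*$ is uniform given $A^*$ and $R^*$,

$$
\mathbb E\big[\tilde w(\bar x(R^*),R^*)\,\psi(\mathcal P_j^*)\mid A^*\big]=0 .
$$

So (C.3) is at most $\sqrt{2\epsilon|E|}+o(1)$ in absolute value. Letting $\epsilon\to0$ proves (C.1).

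*Necessity of (i).* Suppose (ii) holds and (i) fails at $j$. Let $h\ne0$ be $\Pi\xi^{(j)}$ minus its linear projection on $Y$. Then

$$
h\in\mathcal H,\qquad \mathbb E[hY]=0,\qquad \mathbb E[h\xi^{(j)}]=\|h\|_2^2 .
$$

The statistic $D_n=F_{n_1}(h)$ is a function of $R$, and $(U,V,D_n)$ converges to a Gaussian vector. In the rest of the proof, $(U,V,D)$ denotes this limit and $\gamma$ its limiting value.

Choose $\beta_n$ so that $c$ is constant. For bounded continuous $w$ and $\psi$ as in (C.1), condition (ii) gives $\mathbb E[w(D)\psi(\mathcal P_j)1_A]=0$. This holds for every $c$. Let $c^{(E)}\to-\infty$ and $c^{(-E)}\to\infty$. Then $1_A\to1$ and $\mathcal P_j\to1-\Phi(T/\operatorname{sd}T)$, where

$$
T=Z^{(j)}-\mathbb E[Z^{(j)}\mid R,N^{(j)}].
$$

It follows that $T$ is independent of $D$.

Since $T$ is linear in $(Z,R)$ and uncorrelated with $R$, we can write $T=\omega^T(Z-\mathbb E[Z\mid R])$. Since $T$ is also uncorrelated with $N^{(j)}$,

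$$
\operatorname{Cov}(Z\mid R)\,\omega=\kappa\,\Sigma e_j,\qquad \kappa=\operatorname{Var}(T)/\Sigma_{jj}>0 .
$$

Now $\operatorname{Cov}(Z\mid R)=\gamma\Sigma_0+(1-\gamma)\Sigma$, where $\Sigma_0$ equals $((\Sigma^{-1})_{EE})^{-1}$ on the $E\times E$ block and is zero elsewhere. The rows of $\Sigma^{-1}\operatorname{Cov}(Z\mid R)$ indexed by $E$ are therefore $(I,0)$. Hence $\omega^{(E)}=\kappa e_j^{(E)}$. Using $\mathbb E[hY]=0$,

$$
\operatorname{Cov}(T,D)=\sqrt\gamma\,\omega^T\mathbb E[\xi h]=\sqrt\gamma\,\kappa\,\|h\|_2^2>0,
$$

a contradiction. ∎

**Proof of Theorem 5.** Let $L$ be the kernel of $\mathcal T$ in whitened coordinates. Under $\mathbb P_L$, the conditional law given $\mathcal T$ is the Gaussian one. So $\mathcal P$ is uniform under $\mathbb P_L$ given $A$ and $\mathcal T$.

Put $\pi=\mathbb P[A]$, and let $\delta$ be the right side of (3.1) with $q=\ell$. We may assume $\ell\delta\le1$, since the claim is otherwise trivial. For $B\subset A$, the mean value theorem and $\pi^{-1/\ell}\le e$ give

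$$
|\mathbb P(B)-\mathbb P_L(B)|\le\ell\delta\,(\pi^{1/\ell}+\delta)^{\ell-1}\le e^{1+e}\,\ell\delta\,\pi.\tag{C.4}
$$

Let $\phi=\phi(\mathcal T,\mathcal P)\in[0,1]$ be measurable, and set $\bar\phi=\int_0^1\phi(\mathcal T,t)\,dt$. The function $(\phi-\bar\phi)1_A$ has mean zero under $\mathbb P_L$. Applying (C.4) to the level sets of $\phi$ and $\bar\phi$ within $A$ gives

$$
|\mathbb E[\phi-\bar\phi\mid A]|\le2e^{1+e}\,\ell\delta\le CK^2\sqrt{k\ell^3/n_*}.
$$

The supremum of the left side over $\phi$ is the expected total variation distance in the statement. ∎
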